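\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pmi}{p_{\min}}

\title{A Short Proof of the Last-Iterate Rate of\\ Asynchronous Exact Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In asynchronous federated learning, clients that report often can pull the shared model toward their own data. The method \textsc{AREA} of Iakovidou and Kim removes this bias by averaging the latest local models of all clients. Their main theorem gives it an $\mathcal{O}(1/K)$ last-iterate rate on smooth, strongly convex objectives under unbounded random delays. The original proof uses twelve lemmas, two Lyapunov functions and a bootstrap between first and second moments. We prove the theorem, with the same assumptions and step sizes, by one lemma on a local round and one induction that bounds each stored vector separately. The resulting bound is explicit, holds for every $K$, and is sharper. Both terms of order $K^{-3/2}$ disappear, and the leading term no longer contains the condition number or a ratio of participation probabilities.
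\end{abstract}

\section{Introduction}

In federated learning (FL), $n$ clients keep their data private and cooperate through a server to solve
\begin{equation}
\label{eq:problem}
\min_{x\in\R^d}\quad f(x)=\frac1n\sum_{i=1}^n f_i(x),
\end{equation}
where only client $i$ has access to the loss $f_i$ \cite{fedavg}. Letting clients work at their own speed avoids waiting for the slowest one. When the $f_i$ differ, however, the server must prevent the fast clients from outweighing the others.

Asynchronous Exact Averaging (\textsc{AREA}), due to Iakovidou and Kim \cite{area}, does so by giving weight $1/n$ to the last model reported by each client, however old it is. The main theorem of their paper \cite[Theorem 7]{area} bounds the mean squared error of the last server iterate for smooth, strongly convex $f_i$. It allows noisy gradients, several local steps per round and unbounded delays. The step sizes must decrease, so the server averages models that were computed with different step sizes. This is the main obstacle in the analysis.

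The proof in \cite{area} combines the errors of all stored vectors into a Lyapunov function, with time-varying weights adapted to a transition matrix. The changing step size puts first moments into the recursion for second moments. A second Lyapunov analysis bounds those first moments. A preliminary rate is then derived, used to improve the first-moment bound, and derived again. We show that all of these steps can be avoided.

\paragraph{Contributions.}
\begin{itemize}
\item We give a short proof of \cite[Theorem 7]{area}, restated here as Corollary~\ref{cor:source}. It consists of Lemma~\ref{lem:round} and the induction in Appendix~\ref{sec:induction}. The only result from optimization that it quotes is the textbook inequality~\eqref{eq:coercive}.
\item The same proof gives a stronger statement, Theorem~\ref{thm:main}, with explicit constants, fewer error terms and a wider range of initial step sizes.
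\end{itemize}
Table~\ref{tab:compare} compares the two analyses. We do not revisit the separate result of \cite{area} on nonsmooth objectives, whose proof is already short.

\begin{table}[t]
\caption{The two analyses of \textsc{AREA} for smooth, strongly convex objectives. Rates are shown for $\mu=1$, up to absolute constants. The symbols are defined in Sections~\ref{sec:method} and~\ref{sec:results}.}
\label{tab:compare}
\centering\small
\begin{tabular}{lcc}
\toprule
 & \textbf{Iakovidou and Kim \cite{area}} & \textbf{This work}\\
\midrule
Lemmas & 12 & 1\\
Lyapunov functions & 2 & none\\
Moments tracked & first and second & second\\
Solution of the recursion & three telescoping sums & one induction\\
\midrule
Leading term & $r_p(1+\delta\kappa)\sigma^2/(\pmi MK)$ & $\sigma^2/(\pmi MK)$\\
Terms of order $K^{-3/2}$ & 2 & none\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Notation.} We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $\bar y=\frac1n\sum_i y_i$. The $\sigma$-algebra $\F_k$ records the first $k$ iterations, including the samples used in all local rounds begun so far.

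\section{Related Work}

\paragraph{Asynchronous averaging.} The algorithm, the delay model and the step size schedule studied here are those of \cite{area}, and we know of no other proof of its main theorem. We also take from \cite{area} the reference points \eqref{eq:reference} and the idea of sharing the contraction of one round among the three stages of the method.

The closest earlier argument is that of Mishchenko, Iutzeler and Malick \cite{dave} for \textsc{DAve-RPG}. That method also averages the latest outputs of the workers. Its analysis compares them with the shifted solutions $x^\star-\alpha\nabla f_i(x^\star)$ and shows that a maximum of errors contracts from one epoch to the next. It assumes exact gradients and constant step sizes, and its local rounds differ from those of \textsc{AREA}. Bounding each component separately goes back to the nested-box arguments for asynchronous iterations \cite[Chapter 6]{bt}. Our induction is a mean-square argument of this kind, with boxes that shrink at every iteration.

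\paragraph{Stochastic gradient methods.} Verifying a bound of order $1/k$ by induction is standard for stochastic gradient descent (SGD); see, e.g., \cite{njls}. In Lemma~\ref{lem:round} we compare the local iterates with a path that leaves $x^\star$ along gradients evaluated at $x^\star$. We borrow this device from the analyses of random reshuffling by Mishchenko, Khaled and Richt\'arik \cite{rr,fedrr}. Methods in which the server steps along stored gradients, such as \textsc{MIFA} \cite{mifa}, obey a different recursion, so their guarantees do not apply to \textsc{AREA}.

\section{\textsc{AREA}: The Method of Iakovidou and Kim}
\label{sec:method}

Clients access their losses through stochastic gradients, drawing a fresh sample at each call.

\begin{assumption}[Gradient noise]
\label{as:noise}
There is $\sigma>0$ such that, conditionally on everything that precedes the call, $g_i(x)-\nabla f_i(x)$ has mean zero and mean squared norm at most $\sigma^2$.
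\end{assumption}

A \emph{round} of client $i$ with step size $\alpha$ applies $z\mapsto z-\alpha g_i(z)$ a total of $M\ge1$ times. We write $G_{i,\alpha}^M[x]$ for the output of a round started at $x$.

The server stores a model $x_s$ and an accumulator $u_s$, initially zero. Client $i$ stores its last reported model $y_i$, initially $x_s$. We denote by $x_i$ the output of the round on which it is currently working. Each iteration is one of two kinds of event.
\begin{itemize}
\item \textbf{Client $i$ reports.} The server adds $(x_i-y_i)/n$ to $u_s$. The client sets $y_i\gets x_i$, receives $x_s$ and the current step size $\alpha$, and begins the round $x_i\gets G^M_{i,\alpha}[x_s]$.
\item \textbf{The server aggregates.} It sets $x_s\gets x_s+u_s$ and then $u_s\gets0$.
\end{itemize}

\section{Theoretical Results}
\label{sec:results}

Let $J_{k+1}\in[n]\cup\{s\}$ name the client or server that acts at iteration $k+1$. As in \cite{area}, $J_{k+1}$ is independent of $\F_k$ and equals $j$ with probability $p_j>0$. Put
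\[
p_c\triangleq\min_{i\in[n]}p_i,\qquad \pmi\triangleq\min\{p_c,p_s\}.
\]
The iterates follow the recursion below, derived in Appendix~\ref{sec:iterates}. Vectors that are not mentioned keep their values.
\begin{equation}
\label{eq:iterates}
\begin{aligned}
J_{k+1}=i\in[n]:&\qquad x_{i,k+1}=G^M_{i,\alpha_k}[x_{s,k}],\quad y_{i,k+1}=x_{i,k};\\
J_{k+1}=s:&\qquad x_{s,k+1}=\bar y_k.
\end{aligned}
\end{equation}

\begin{assumption}[Smoothness]
\label{as:smooth}
For every $i\in[n]$, the gradient $\nabla f_i$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}[Strong convexity]
\label{as:convex}
For every $i\in[n]$, the function $f_i$ is $\mu$-strongly convex, where $\mu>0$.
\end{assumption}

Let $x^\star$ solve Problem~\eqref{eq:problem} and let $u_i^\star$ minimize $f_i$. Define
\[
\kappa\triangleq\frac L\mu,\qquad \gamma\triangleq\frac{2\mu L}{\mu+L},\qquad \delta\triangleq1-\frac1M,\qquad \zeta\triangleq\max_i\|x^\star-u_i^\star\|.
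\]
Note that $\mu\le\gamma\le2\mu$ and $\|\nabla f_i(x^\star)\|\le L\zeta$. We measure the vectors of client $i$ against the reference points
\begin{equation}
\label{eq:reference}
x_{i,k}^\star\triangleq x^\star-\alpha_kM\nabla f_i(x^\star).
\end{equation}
Their average over $i$ is $x^\star$, because $\nabla f(x^\star)=0$.

\subsection{Results for strongly convex and smooth functions}

We first state the explicit bound, which is proved in Appendix~\ref{sec:proof}. It allows any square-integrable initial vectors. Their error is measured by
\[
\Delta_0\triangleq\max_{i\in[n]}\max\left\{\E\|x_{s,0}-x^\star\|^2,\ \E\|y_{i,0}-x_{i,0}^\star\|^2,\ \E\|x_{i,0}-x_{i,0}^\star\|^2\right\}.
\]

\begin{theorem}
\label{thm:main}
Let Assumptions~\ref{as:noise}--\ref{as:convex} hold, and run \eqref{eq:iterates} with
\begin{equation}
\label{eq:steps}
\alpha_k=\left(\frac{\pmi M\gamma k}{48}+\frac1{\alpha_0}\right)^{-1},\qquad 0<\alpha_0\le\min\left\{\frac2{\mu+L},\frac1{M\gamma}\right\}.
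\end{equation}
Put $t_k\triangleq k+48/(\pmi M\gamma\alpha_0)$. Then $\E\|x_{s,k}-x^\star\|^2\le\Phi_k$ for every $k\ge0$, where
\begin{equation}
\label{eq:phi}
\Phi_k\triangleq
\underbrace{\frac{768\,\sigma^2}{\mu^2\pmi M t_k}}_{\text{noise}}
+\underbrace{\left(\frac{192\,\delta\kappa^2\zeta}{\pmi t_k}\right)^2}_{\text{client drift}}
+\underbrace{\left(\frac{96\,\kappa\zeta}{p_ct_k}\right)^2}_{\text{synchronization}}
+\underbrace{2\Delta_0\left(\frac{t_0}{t_k}\right)^4}_{\text{initial error}}.
\end{equation}
\end{theorem}

Comparing coefficients, as we do in Appendix~\ref{sec:corollary}, gives the original theorem.

\begin{corollary}[Theorem 7 of \cite{area}]
\label{cor:source}
Let Assumptions~\ref{as:noise}--\ref{as:convex} hold. Start from $x_{i,0}=y_{i,0}=x_{s,0}$ and use the schedule \eqref{eq:steps} with
\[
\alpha_0=\mathcal D\triangleq\min\left\{\tfrac{2}{M(\mu+L)},\ \tfrac{\gamma}{L^2(M-1)},\ \sqrt{\tfrac{M\gamma^2}{64L^4(M-1)^3}},\ \sqrt[3]{\tfrac{\gamma}{32L^4(M-1)^3}}\right\},
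\]
where the last three entries are $+\infty$ if $M=1$. Let $r_p\triangleq p_s/\pmi$ and $\bar q\triangleq\frac1n\sum_{i=1}^n1/p_i$. Then, as $K\to\infty$,
\begin{equation}
\label{eq:source}
\begin{split}
\E\|x_{s,K}-x^\star\|^2=\mathcal O\Bigg(&\frac{r_p(1+\delta\kappa)\sigma^2}{\pmi MK}
+\frac{r_p\bar q^{1/2}L(1+\delta\kappa)^{1/2}\sigma\zeta}{\pmi M^{1/2}K^{3/2}}\\
&+\frac{r_p\bar q^{1/2}L^{3/2}(\sigma\zeta^3)^{1/2}}{\pmi^{1/2}K^{3/2}}
+\frac{r_p(\delta+\pmi^{1/2}\bar q)L^4\zeta^2}{\pmi^2K^2}\Bigg).
\end{split}
\end{equation}
The implied constant depends only on $\mu$, and is absolute for $\mu\ge1$. The estimate remains true when the two middle terms are deleted.
\end{corollary}

\paragraph{Meaning of the $\mathcal O$-notation.} We read \eqref{eq:source} as it is derived in \cite{area}. That derivation omits faster-decaying terms from the final statement, including an initial error of order $K^{-4}$, so the estimate concerns large $K$. Its constants are simplified using $\gamma\in[1,2)$ \cite[Appendix B.4]{area}, which corresponds to the normalization $\mu=1$. Theorem~\ref{thm:main} displays both the initial error and the dependence on $\mu$.

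\paragraph{Why one induction is enough.} Information moves around the cycle $x_s\to x_i\to y_i\to x_s$. Let $h=1/(\pmi t_k)$. If the mean squared error of the server is at most $\Phi_k$, then that of a new round is at most $(1-15h)\Phi_k$. We divide this gain into three equal parts, and maintain the bounds
\[
(1-10h)\Phi_k\ \text{ for }x_i,\qquad (1-5h)\Phi_k\ \text{ for }y_i,\qquad \Phi_k\ \text{ for }x_s.
\]
Every update then replaces a vector by one whose bound is smaller by $5h\Phi_k$. A vector that is updated with probability $q$ therefore gains $5qh\Phi_k$ per iteration. One fifth of this gain pays for the motion of its reference point. The other four fifths pay for the decrease from $\Phi_k$ to $\Phi_{k+1}$.

\paragraph{Synchronization error.} In \cite{area}, the mismatch between the step sizes of different clients produces the two terms of order $K^{-3/2}$. Here it is handled by a single triangle inequality in $L^2$. Its cost is the third term of \eqref{eq:phi}, which has order $K^{-2}$ and does not involve $\sigma$.

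\section{Conclusion}

The last-iterate rate of \textsc{AREA} follows from a one-round estimate and an induction over the stored vectors. Bounding these vectors separately shortens the proof and also removes the factor $r_p$, which arises when the server error is extracted from a weighted sum. We have not optimized the numerical constants. As in \cite{area}, the bound does not exploit the averaging of independent noise across clients.

\appendix

\section{Derivation of iterates}
\label{sec:iterates}

Initially $x_s+u_s=\bar y$. A report from client $i$ adds $(x_i-y_i)/n$ to both sides, and an aggregation changes neither side. The identity therefore always holds, so an aggregation sets $x_s$ to $\bar y$. This gives \eqref{eq:iterates}, which is the recursion analyzed in \cite{area}.

The pseudocode of \cite{area} differs from its analysis in two small ways. It starts with $x_{i,0}=G^M_{i,\alpha_0}[x_{s,0}]$, and it hands out $\alpha_{k+1}$ in place of $\alpha_k$ at iteration $k+1$. Theorem~\ref{thm:main} covers this version too, since it allows random initial vectors and the shifted schedule is \eqref{eq:steps} with initial step $\alpha_1\le\alpha_0$. Only $\Delta_0$ and $t_0$ change, so \eqref{eq:source} holds for both versions.

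\section{Proof of Theorem \ref{thm:main}}
\label{sec:proof}

\subsection{Preliminaries}

For $x,y\in\R^d$, put $e=x-y$ and $v=\nabla f_i(x)-\nabla f_i(y)$. Under Assumptions~\ref{as:smooth} and~\ref{as:convex} we have \cite[Theorem 2.1.12]{nesterov}
\begin{equation}
\label{eq:coercive}
(\mu+L)\langle v,e\rangle\ge\mu L\|e\|^2+\|v\|^2.
\end{equation}
Strong convexity also gives $\|v\|\ge\mu\|e\|$. For $0<\alpha\le2/(\mu+L)$ we obtain the usual contraction of a gradient step:
\begin{equation}
\label{eq:contraction}
\|e-\alpha v\|^2\le(1-\alpha\gamma)\|e\|^2-\alpha\left(\tfrac2{\mu+L}-\alpha\right)\|v\|^2\le(1-\alpha\mu)^2\|e\|^2.
\end{equation}

The following lemma treats gradient noise and client drift together.

\begin{lemma}
\label{lem:round}
Let $0<\alpha\le2/(\mu+L)$, and put
\[
\beta\triangleq(1-\alpha\mu)^M,\qquad b\triangleq\alpha(M-1)\kappa L\zeta,\qquad \nu(\alpha)\triangleq\frac{\alpha\sigma^2}{\mu}+b^2.
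\]
If $x$ is a square-integrable random vector determined before the round begins, then
\[
\E\left\|G^M_{i,\alpha}[x]-x^\star+\alpha M\nabla f_i(x^\star)\right\|^2\le\beta\,\E\|x-x^\star\|^2+(1-\beta)\,\nu(\alpha).
\]
\end{lemma}

\begin{proof}
Let $z_0=x,z_1,\dots,z_M$ be the local iterates. Put $T(z)\triangleq z-\alpha\nabla f_i(z)$ and $v_m\triangleq x^\star-m\alpha\nabla f_i(x^\star)$. For $0\le m<M$,
\[
\|T(v_m)-v_{m+1}\|=\alpha\|\nabla f_i(v_m)-\nabla f_i(x^\star)\|\le\alpha L\cdot m\alpha L\zeta\le\alpha\mu\,b.
\]
By \eqref{eq:contraction} and the triangle inequality,
\[
\|T(z_m)-v_{m+1}\|\le(1-\alpha\mu)\|z_m-v_m\|+\alpha\mu\,b.
\]
Since $\alpha\mu\le1$, the right side is a convex combination, and its square is at most the same combination of the squares. By Assumption~\ref{as:noise}, the vector $z_{m+1}-T(z_m)$ has conditional mean zero and mean squared norm at most $\alpha^2\sigma^2$. Hence
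\[
\E\|z_{m+1}-v_{m+1}\|^2\le(1-\alpha\mu)\,\E\|z_m-v_m\|^2+\alpha\mu\,\nu(\alpha).
\]
Subtract $\nu(\alpha)$ from both sides and iterate over $m=0,\dots,M-1$.
\end{proof}

\subsection{Convergence of squared norms}
\label{sec:induction}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $h_k\triangleq1/(\pmi t_k)$. By \eqref{eq:steps}, $\alpha_kM\gamma=48h_k\le1$. Since $\mu\le\gamma\le2\mu$,
\begin{equation}
\label{eq:h}
24h_k\le\alpha_kM\mu\le48h_k\le1.
\end{equation}
The sequence $\Phi_k$ was chosen to have three properties:
\begin{gather}
16\,\nu(\alpha_k)\le\frac{768\,h_k\sigma^2}{\mu^2M}+(192\,h_k\delta\kappa^2\zeta)^2\le\Phi_k,\label{eq:floor}\\
\|x^\star_{i,k+1}-x^\star_{i,k}\|\le\frac{\alpha_kML\zeta}{t_k+1}\le\frac{48\,h_k\kappa\zeta}{t_k}\le\frac{p_ih_k}2\sqrt{\Phi_k},\label{eq:shift}\\
\Phi_{k+1}\ge\left(1-\frac1{t_k+1}\right)^4\Phi_k\ge\left(1-\frac4{t_k}\right)\Phi_k=(1-4\pmi h_k)\Phi_k.\label{eq:slow}
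\end{gather}
Here \eqref{eq:floor} uses \eqref{eq:h} and the first two terms of \eqref{eq:phi}. For \eqref{eq:shift} we used $\alpha_k-\alpha_{k+1}=\alpha_k/(t_k+1)$, then \eqref{eq:h}, then the third term of \eqref{eq:phi}. Finally, \eqref{eq:slow} holds because each term of \eqref{eq:phi} is a nonnegative multiple of $t_k^{-1}$, $t_k^{-2}$ or $t_k^{-4}$.

Give each stored vector $w$ a reference point $w_k^\star$, a level $\ell$, and the index $j$ of the event that updates it:
\[
\begin{array}{c|ccc}
w_k & x_{s,k} & y_{i,k} & x_{i,k}\\ \hline
w_k^\star & x^\star & x^\star_{i,k} & x^\star_{i,k}\\
\ell & 0 & 1 & 2\\
j & s & i & i
\end{array}
\]
We prove by induction on $k$ that all $2n+1$ stored vectors satisfy
\begin{equation}
\label{eq:claim}
\E\|w_k-w_k^\star\|^2\le(1-5\ell h_k)\,\Phi_k.
\end{equation}
The case $\ell=0$ is the theorem. The claim holds at $k=0$, since $\Phi_0\ge2\Delta_0$ and $1-10h_0\ge1/2$.

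Assume the claim at time $k$. Fix a stored vector $w$, and write $h=h_k$, $a=1-5\ell h$ and $q=p_j$. Conditioning on $J_{k+1}$ does not change the law of the vectors at time $k$, so \eqref{eq:claim} remains valid under this conditioning.

\medskip\noindent\emph{Step 1: an update gains one level.} We show that
\begin{equation}
\label{eq:gain}
\E\left[\|w_{k+1}-w_k^\star\|^2\,\middle|\,J_{k+1}=j\right]\le(a-5h)\,\Phi_k.
\end{equation}
If $w=x_s$, the new value is $\bar y_k$. The points $x^\star_{i,k}$ average to $x^\star$, so Jensen's inequality gives $\|\bar y_k-x^\star\|^2\le\frac1n\sum_i\|y_{i,k}-x^\star_{i,k}\|^2$, and we apply \eqref{eq:claim} at level~1.

If $w=y_i$, the new value is $x_{i,k}$, and \eqref{eq:gain} is \eqref{eq:claim} at level~2.

If $w=x_i$, the new value is $G^M_{i,\alpha_k}[x_{s,k}]$. By \eqref{eq:h},
\[
\beta=(1-\alpha_k\mu)^M\le e^{-24h}\le\frac1{1+24h}\le1-16h.
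\]
Lemma~\ref{lem:round}, \eqref{eq:claim} at level~0 and \eqref{eq:floor} then bound the left side of \eqref{eq:gain} by
\[
\beta\,\Phi_k+(1-\beta)\frac{\Phi_k}{16}=\left(1-\tfrac{15}{16}(1-\beta)\right)\Phi_k\le(1-15h)\,\Phi_k.
\]

\medskip\noindent\emph{Step 2: passing to time $k+1$.} The vector $w$ is updated with probability $q$ and is otherwise unchanged. By \eqref{eq:claim} and \eqref{eq:gain},
\[
\E\|w_{k+1}-w_k^\star\|^2\le(a-5qh)\,\Phi_k.
\]
Its reference point moves by at most $\frac{qh}2\sqrt{\Phi_k}$. For a client this is \eqref{eq:shift}, and for the server the point is fixed. The triangle inequality in $L^2$ gives
\[
\left(\E\|w_{k+1}-w_{k+1}^\star\|^2\right)^{1/2}\le\left(\sqrt{a-5qh}+\frac{qh}2\right)\sqrt{\Phi_k}\le\sqrt{(a-4qh)\,\Phi_k}.
\]
The last step holds because $0<a-5qh<a-4qh\le1$ and the square root has slope at least $1/2$ on $(0,1]$. Using $q\ge\pmi$ and $a\le1$, then \eqref{eq:slow}, and then $h_{k+1}\le h$, we get
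\[
(a-4qh)\,\Phi_k\le a(1-4\pmi h)\,\Phi_k\le a\,\Phi_{k+1}\le(1-5\ell h_{k+1})\,\Phi_{k+1}.
\]
This proves \eqref{eq:claim} at time $k+1$.
\end{proof}

\section{Proof of Corollary \ref{cor:source}}
\label{sec:corollary}

\begin{proof}
We have $\mathcal D\le2/(M(\mu+L))$ and $\gamma\le(\mu+L)/2$. Hence $\alpha_0=\mathcal D$ satisfies the condition in \eqref{eq:steps}. Also $\alpha_0ML\le2$, so $\Delta_0\le(\|x_{s,0}-x^\star\|+2\zeta)^2$.

By the Cauchy--Schwarz inequality, $\bar q\ge n/\sum_{i=1}^np_i\ge n$. Keeping only the largest term in the definition of $\bar q$ gives $\bar q\ge1/(np_c)$. Multiplying these bounds yields $\bar q\ge p_c^{-1/2}$, and therefore
\[
p_c^{-2}\le\bar q\,p_c^{-3/2}\le\bar q\,\pmi^{-3/2}.
\]
Insert this in \eqref{eq:phi}, and use $t_K\ge K$, $\delta^2\le\delta$ and $\kappa^2\le\kappa^4=L^4/\mu^4$. For every $K\ge1$,
\[
\E\|x_{s,K}-x^\star\|^2\le\frac{768}{\mu^2}\cdot\frac{\sigma^2}{\pmi MK}
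+\frac{192^2}{\mu^4}\cdot\frac{(\delta+\pmi^{1/2}\bar q)L^4\zeta^2}{\pmi^2K^2}
+\frac{2\Delta_0t_0^4}{K^4}.
\]
The last term is smaller than the first for all large $K$. Since $r_p\ge1$ and $1+\delta\kappa\ge1$, the other two are at most $768/\mu^2$ times the first term of \eqref{eq:source} and $192^2/\mu^4$ times its last term, respectively.
\end{proof}

\end{document}
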